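# When Does Adjacent Leader Decentralized SGD Minimize an Objective?

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks what Adjacent Leader Decentralized SGD (AL-DSGD) optimizes when the workers hold different losses. The method gives extra weight to the neighbor with the lowest loss, so its mixing matrix depends on a ranking of the workers. For i.i.d. communication schedules we prove a dichotomy, decided by an explicit condition on the random neighborhoods. If the condition holds, the objective is a concave function of the local losses, given by the Lovász extension of a submodular function. With slowly refreshed leaders, the method reaches approximate stationarity for it at rate $O(1/\sqrt K)$. If the condition fails, there are strongly convex quadratics in $\mathbb R^3$ on which the workers approach a periodic orbit, even with vanishing learning rates. It fails on every fixed non-complete graph, for every positive leader weight. Finally, when leaders are refreshed at every step, gradient noise can make the method follow any prescribed scalar differential equation, of any order, on every schedule.

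## 1 Introduction

Decentralized methods such as D-PSGD [9] and MATCHA [18] average models with doubly stochastic matrices. Averaging then preserves the mean model, which is why these methods minimize the mean loss. AL-DSGD, introduced by He, Wang and Choromanska [6] as a decentralized relative of Leader SGD [15], gives up this property. Each worker favors its best-performing neighbor and its highest-degree neighbor, and the workers rotate through several communication graphs. Their experiments show gains on evenly partitioned data. Their guarantee for the mean loss, however, requires $\|\mathbb E[\widetilde W\widetilde W^\top]\|<1$ for the mixing matrix $\widetilde W$. In their convention $\mathbf 1^\top\widetilde W=\mathbf 1^\top$, so this norm is at least one. The objective of the method is therefore still undetermined.

Earlier work suggests that it should be a reweighted loss. The closest result is by Morral, Bianchi and Fort [11], who show that i.i.d. row-stochastic mixing minimizes a Perron-weighted sum of the losses. They also allow state-dependent matrices, but require Hölder dependence on the state and assume that a Lyapunov function exists. Du and Wai [5] adapt edge weights to the data while rescaling gradients by an estimated Perron vector, a correction that AL-DSGD does not make. In centralized training, selecting samples by their loss minimizes a rank-weighted surrogate [8, 14], and selecting clients by their loss gives convergence up to a bias [4]. ***Does AL-DSGD also have a surrogate objective?*** Usually it does not. We determine exactly which i.i.d. schedules have one (Theorem 1) and prove a convergence rate for them (Theorem 4). On all other i.i.d. schedules we construct a stable oscillation (Theorem 5). To our knowledge, no earlier work decides when loss-dependent mixing admits an objective.

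***Can rotating the graph solve the problem?*** Not by itself. Comparing losses at every step turns unbiased gradient noise into a drift, and this drift can realize any scalar differential equation on any schedule (Theorem 6). Relabelling the workers at random *and* refreshing the losses slowly does produce an objective, which we compute in closed form.

The counterexamples use two classical ideas from control, relay oscillations [2, 7] and sliding modes [17]. Arbitrary dynamics have previously been embedded in learning in games [1]. Our contribution is to find these mechanisms inside leader selection and to show that the stochastic network iteration follows them.

Section 2 fixes notation, Section 3 exhibits the obstruction, and Section 4 gives the modified method. Section 5 states the results, Section 6 works through examples, and Section 7 concludes. All proofs are in the appendices.

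## 2 Preliminaries

### 2.1 Losses and communication schedules

There are $m\ge3$ workers. Worker $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and a model $x_{k,i}$ at iteration $k$. The models form the rows of $X_k$, and their mean is $\bar x_k$.

Iteration $k$ uses a triple $(G_k,W_k,A_k^\tau)$:

- $G_k$ is a graph on the workers, with closed neighborhoods $N_k[i]$.
- $W_k$ is symmetric and doubly stochastic, with $(W_k)_{ij}>0$ exactly when $j\in N_k[i]$.
- Row $i$ of $A_k^\tau$ is the indicator of a maximum-degree member of $N_k[i]$.

A *schedule* is a sequence of independent triples, taking finitely many values, whose laws have period $n$. We assume that the *union graph*, formed by all edges that occur with positive probability, is connected. The schedule is *i.i.d.* if $n=1$. Fixed graphs and MATCHA sampling are i.i.d., while the dynamic graphs of [6] are periodic.

### 2.2 AL-DSGD

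At iterations $0,H,2H,\dots$, each worker computes its score $F_i(x_{k,i})$. The ranking $\sigma_k$ lists the workers by increasing latest score, with ties broken by index. The algorithm of [6] has $H=1$.

For a ranking $\sigma$, row $i$ of $A_k^\sigma$ is the indicator of the first member of $N_k[i]$ in $\sigma$. Finding this leader requires only the neighbors' scores. Fix $\omega>0$ and $\omega_\tau\ge0$ with $\beta=1-\omega-\omega_\tau>0$, and put

$$B_k=\beta W_k+\omega_\tau A_k^\tau,\qquad P_k^\sigma=B_k+\omega A_k^\sigma,\qquad D_k=\beta\operatorname{diag}(W_k).$$

The diagonal entries $D_{k,i}$ lie in $[D_{\min},1]$ for some $D_{\min}>0$. With learning rates $\gamma_k$, stochastic gradients $g_k$ and pulling coefficients $\lambda_N,\lambda_\tau\ge0$, the update of [6] is

$$X_{k+1}=P_k^{\sigma_k}X_k-\gamma_kD_k\big[g_k+\lambda_N(I-A_k^{\sigma_k})X_k+\lambda_\tau(I-A_k^\tau)X_k\big].\tag{1}$$

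## 3 Motivations

### 3.1 Frozen rankings

For each $\sigma$, the Perron–Frobenius theorem gives a unique $n$-periodic sequence of positive probability vectors with $(\pi_k^\sigma)^\top=(\pi_{k+1}^\sigma)^\top\mathbb EP_k^\sigma$. Define a probability vector $a(\sigma)$, a speed $\theta_\sigma\in[D_{\min},1]$ and a loss $\Phi_\sigma$ by

$$\theta_\sigma\,a(\sigma)=\frac1n\sum_{k=0}^{n-1}\mathbb E[D_k]\,\pi_{k+1}^\sigma,\qquad \Phi_\sigma=\sum_i a_i(\sigma)F_i .$$

While the ranking equals $\sigma$, the workers approximately follow $\dot x=-\theta_\sigma\nabla\Phi_\sigma(x)$ (Lemma 7). The question is whether these $m!$ losses fit together.

### 3.2 The bystander phenomenon

Take the path $1-2-3$, with weight $1/3$ on each edge of $W$, $\omega=1/4$ and $\omega_\tau=0$.

| Ranking | $\pi^\sigma$ | $a(\sigma)$ |
|---|---|---|
| $(1,2,3)$ | $(4,2,1)/7$ | $(4,1,1)/6$ |
| $(2,1,3)$ | $(1,2,1)/4$ | $(2,2,2)/6$ |

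When worker 2 overtakes worker 1, the weight of the bystander, worker 3, doubles. On the surface $F_1=F_2$ the two losses $\Phi_\sigma$ differ by $(F_1-F_3)/6$. A switch of leaders can thus undo earlier descent.

We call a schedule **coherent** if this never happens: exchanging two consecutive workers in any ranking leaves $a_i(\sigma)$ unchanged for every other worker $i$. This property does not depend on the losses.

## 4 Proposed Method

> **Algorithm 1: Relabelled AL-DSGD**
>
> **Input:** a triple $(G,W,A^\tau)$ with at least one edge, a learning rate $\gamma$ and a refresh period $H$.
>
> For $k=0,\dots,K-1$:
> 1. If $H$ divides $k$, each worker recomputes its score.
> 2. Place the workers on the vertices of $G$ by a fresh uniformly random permutation.
> 3. Apply update (1).

***Random relabelling.*** Step 2 replaces the cyclic rotation of [6] and uses the same number of links per iteration. Randomly permuted graphs are a known way to improve mixing (see, for example, [3]). Here they serve to make the schedule coherent.

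***Slow refresh.*** Leader SGD [15] already updates its leaders infrequently, to save communication. Here the purpose is to keep the ranking from reacting to each step's noise. The leader terms in (1) are still applied at every iteration.

## 5 Theoretical analysis

### 5.1 Averaged weights and the objective

For an i.i.d. schedule, write $\bar B=\mathbb EB_k$ and $\bar D_u=\mathbb ED_{k,u}$. For a set $S$ of workers and $u\notin S$, let

$$q_u(S)=\Pr(N_k[u]\cap S\ne\emptyset).$$

Workers $u,v\notin S$ *compete outside $S$* if, with positive probability, some closed neighborhood contains both and misses $S$.

**Theorem 1.** *An i.i.d. schedule is coherent if and only if both of the following hold:*

- *(C1) $\bar B_{uw}/\bar D_u=\bar B_{vw}/\bar D_v$ for all distinct $u,v,w$;*
- *(C2) $q_u(S)/\bar D_u=q_v(S)/\bar D_v$ whenever $u,v$ compete outside $S$.*

*In that case the union graph is complete. Moreover, there is a submodular set function $\nu$ with $\sum_{i\in S}a_i(\sigma)=\nu(S)$ for every initial segment $S$ of every ranking $\sigma$. For $y\in\mathbb R^m$, every ranking that sorts $y$ increasingly minimizes $a(\sigma)\cdot y$.*

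On a coherent i.i.d. schedule, the frozen losses are therefore the pieces of one continuous objective,

$$\Phi(x)=\min_\sigma\Phi_\sigma(x)=-\hat\nu\big(-F_1(x),\dots,-F_m(x)\big),$$

where $\hat\nu$ is the Lovász extension [10]. A fixed non-complete graph is never coherent, with or without MATCHA sampling.

**Corollary 2.** *The schedule of Algorithm 1 is coherent. Let $\bar b$ be the common off-diagonal entry of $\bar B$, and let $q_j$ be the common value of $q_u(S)$ for $|S|=j$. With $F_{(1)}\le\dots\le F_{(m)}$ denoting the sorted losses,*

$$\Phi=\sum_{j=1}^m(\nu_j-\nu_{j-1})F_{(j)},\qquad \nu_j=\frac{\bar bj+\omega q_j}{\bar bm+\omega q_j}\ \ (j<m),\qquad\nu_m=1.$$

### 5.2 Convergence guarantee

Let $\mathcal F_k$ be the history up to $X_k$. The $k$-th triple is independent of $\mathcal F_k$.

**Assumption 3.**

1. Each $\nabla F_i$ is $L$-Lipschitz.
2. Given $\mathcal F_k$ and the $k$-th triple, $g_{k,i}-\nabla F_i(x_{k,i})$ has mean zero and norm at most $s$.
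3. The iterates remain in a convex set $\mathcal X$ on which $\|\nabla F_i\|\le L_0$.
4. All workers start at one point $x_0$. The learning rates are nonincreasing, with $\gamma_0\le1$ and $\gamma_0(\lambda_N+\lambda_\tau)\le1/2$.

Item 3 holds for Lipschitz losses. For strongly convex losses and $\gamma_0\le1/(2L)$, it follows from the other items (Appendix B).

**Theorem 4.** *Consider a coherent i.i.d. schedule under Assumption 3, with $\Phi\ge\Phi^*$ on $\mathcal X$. Let the learning rate be a constant $\gamma$, let $H\le1/\gamma$, and let $H$ divide $K$. If $k$ is uniform on $\{0,H,\dots,K-H\}$, then*

$$\mathbb E\|\nabla\Phi_{\sigma_k}(\bar x_k)\|^2\le C\left(\frac{\Phi(x_0)-\Phi^*}{\gamma K}+\frac1H\right),\qquad \mathbb E\big[\Phi_{\sigma_k}(\bar x_k)-\Phi(\bar x_k)\big]\le C\gamma,$$

*where $C$ does not depend on $\gamma,H,K$. For $\gamma\asymp K^{-1/2}$ and $H\asymp K^{1/2}$, both bounds are $O(1/\sqrt K)$.*

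Thus $\bar x_k$ is nearly stationary for a nearly active piece of $\Phi$.

### 5.3 Failure of convergence

The next two theorems cover periodic as well as i.i.d. schedules.

**Theorem 5.** *Fix a schedule that is not coherent and a noise bound $s\ge0$. There are quadratic losses on $\mathbb R^3$, all with Hessian $\operatorname{diag}(1,2,3)$, and a simple closed curve $\mathcal O$ with the following property. For every $\varepsilon>0$ there is $c>0$ such that, under Assumption 3 and the conditions*

$$\operatorname{dist}(x_0,\mathcal O)\le c,\qquad \sum_k\gamma_k^2+H\gamma_0\le c,$$

*the following hold with probability at least $1-\varepsilon$:*

- *all iterates stay within $\varepsilon$ of $\mathcal O$;*
- *if $\sum_k\gamma_k=\infty$, the set of limit points of every worker is exactly $\mathcal O$.*

The theorem includes $H=1$. Setting $\gamma_k=0$ for $k\ge K$, it also includes $\gamma\asymp K^{-1/2}$ and $H\asymp K^{1/2}$ with small constants. Theorems 4 and 5 therefore give a dichotomy for i.i.d. schedules under the same choice of parameters.

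**Theorem 6.** *Let $f:\mathbb R^r\to\mathbb R$ be smooth, and let $R,\varepsilon>0$. Consider a constant learning rate $\gamma\to0$ in either of two settings:*

- *(a) the schedule is not coherent, gradients are exact, and $\gamma H\to0$;*
- *(b) the schedule is arbitrary, $H=1$, and one worker has suitably chosen bounded, unbiased gradient noise.*

*There are smooth losses on $\mathbb R^{r+1}$, an invertible linear map $Y$ and a constant $c>0$ with the following property. Let $y$ solve*

$$y^{(r)}=f(y,y',\dots,y^{(r-1)})$$

*on $[0,T]$, with $\|(y,\dots,y^{(r-1)})\|\le R$. Put $\mathbf y=(y,\dots,y^{(r)})$, and start the workers at $Y^{-1}\mathbf y(0)$. Then*

$$\max_{k\le T/\gamma}\ \max_i\|Yx_{k,i}-\mathbf y(t_k)\|\to0\quad\text{in probability},$$

*for a nondecreasing random clock satisfying $c\gamma k-o(1)\le t_k\le\gamma k$, with $o(1)$ uniform in probability. In (a) every $F_i$, and in (b) the mean loss, is strongly convex with condition number at most $1+\varepsilon$.*

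With $y''=-y$, the workers go around an ellipse as many times as desired. Case (b) applies to the rotation schedules of [6] and also to coherent schedules. In particular, the slow refresh in Algorithm 1 cannot be replaced by $H=1$.

## 6 Worked examples

**Pairwise averaging.** Let $G$ be a nonempty matching, let $W$ average each matched pair, and let $\omega_\tau=0$. Corollary 2 gives

$$\nu_j=\frac{(1+\omega)j}{(1-\omega)m+2\omega j}.$$

As $m\to\infty$, the ratio between the weights of the lowest and the highest loss tends to $\big(\frac{1+\omega}{1-\omega}\big)^2$. The objective favors workers whose data the model already fits.

**Cyclic and random order.** Take $m=3$, $\omega=1/2$ and one averaged pair per iteration. If the pair is uniformly random, the last-ranked worker always has weight $1/7$. If the pairs occur in the cyclic order $12,13,23$, the equations of Section 3.1 give

$$a_3(1,2,3)=\frac{23}{149},\qquad a_3(2,1,3)=\frac{17}{131}.$$

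Both schedules use every link equally often. The random one falls under Theorem 4 and the cyclic one under Theorem 5.

## 7 Conclusions

For i.i.d. schedules and slowly refreshed scores, AL-DSGD has an objective for all losses exactly when (C1) and (C2) hold. Otherwise it can oscillate forever on quadratics. Random relabelling enforces both conditions without adding links to any iteration.

Our scores are exact local losses, and we do not treat minibatch scores. For periodic schedules, coherence is a finite computation, but we prove only the negative results. The counterexamples use heterogeneous losses and do not conflict with the experiments of [6].

## A Proof for Theorem 1 and Corollary 2

Let $Q^\sigma=\operatorname{diag}(\bar D)^{-1}(\mathbb EP_k^\sigma-I)$. This is an irreducible Markov generator whose left kernel is spanned by $a(\sigma)$. Hence $z\mapsto z^\top Q^\sigma$ is injective on vectors with zero sum.

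Consider rankings $\sigma=(S,u,v,\dots)$ and $\sigma'=(S,v,u,\dots)$ that differ only in the displayed exchange. Write $a,a'$ for their weights. The exchange changes the leader of exactly the workers in

$$Z_k=\{i:\ u,v\in N_k[i],\ N_k[i]\cap S=\emptyset\}.$$

So $A_k^\sigma-A_k^{\sigma'}=\mathbf 1_{Z_k}(e_u-e_v)^\top$. The usual perturbation identity [13], $(a-a')^\top Q^\sigma=-a'^\top(Q^\sigma-Q^{\sigma'})$, gives

$$(a-a')^\top Q^\sigma=-\kappa(e_u-e_v)^\top,\qquad\kappa=\omega\sum_i\frac{a_i'\Pr(i\in Z_k)}{\bar D_i}.\tag{2}$$

Here $\kappa>0$ exactly when $u,v$ compete outside $S$.

A worker's leader is never ranked after the worker itself. Hence, for $i\in\{u,v\}$, for $w$ ranked after both, and for every initial segment $S'\subseteq S$ of $\sigma$,

$$Q^\sigma_{iw}=\frac{\bar B_{iw}}{\bar D_i},\qquad\sum_{j\in S'}Q^\sigma_{ij}=\frac{\sum_{j\in S'}\bar B_{ij}+\omega q_i(S')}{\bar D_i}.\tag{3}$$

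**Necessity.** Coherence gives $a-a'=t(e_u-e_v)$ for some $t$. If $\kappa>0$, then (2) forces $t\ne0$, and rows $u$ and $v$ of $Q^\sigma$ agree outside columns $u,v$.

Take $S=\emptyset$ and let $u,v$ be adjacent in the union graph. They compete, so (3) gives (C1) for this pair. Since $\bar B_{uw}>0$ exactly when $uw$ is an edge of the union graph, adjacent workers have the same other neighbors. A connected graph with this property is complete, so (C1) holds for all pairs. For general $S$, the second identity in (3) and (C1) give (C2).

**Sufficiency.** If $\kappa=0$, injectivity gives $a=a'$. If $\kappa>0$, then $u,v$ compete outside every subset of $S$. By (C1), (C2) and (3), rows $u$ and $v$ of $Q^\sigma$ agree outside columns $u,v$. Since rows sum to zero,

$$(e_u-e_v)^\top Q^\sigma=-\kappa'(e_u-e_v)^\top,\qquad\kappa'=Q^\sigma_{vu}-Q^\sigma_{uu}>0 .$$

Comparing with (2) and using injectivity, we obtain in both cases

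$$a-a'=t(e_u-e_v),\qquad t\ge0.\tag{4}$$

This proves coherence.

**The objective.** Two rankings with the same initial set $S$ are connected by consecutive exchanges inside $S$ or inside its complement. Thus $\nu(S)$ is well defined. The $u$-coordinate of (4) reads

$$\nu(S\cup\{u\})+\nu(S\cup\{v\})-\nu(S)-\nu(S\cup\{u,v\})=t\ge0,$$

which is submodularity. If $y_u\le y_v$, then (4) gives $a\cdot y\le a'\cdot y$. Bubble sort transforms any ranking into any given sorting ranking through such exchanges, which proves the last claim. ∎

**Corollary 2.** Under uniform relabelling, $\bar D_u$ and the off-diagonal entries of $\bar B$ are constant, and $q_u(S)$ depends only on $|S|$. So (C1) and (C2) hold, and $a(\sigma)=\pi^\sigma$. For an initial segment of size $j<m$, the stationary flows out of and into the segment are equal:

$$\nu_j\,\bar b(m-j)=(1-\nu_j)(\bar bj+\omega q_j).$$

Solving for $\nu_j$ gives the formula. ∎

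## B Proof for Theorem 4

Below, $C$ denotes constants that do not depend on the learning rates, $H$ or $K$. Absorbing the corrective forces into the mixing matrix turns (1) into

$$X_{k+1}=P_k'X_k-\gamma_kD_kg_k .$$

By Assumption 3(4), $P_k'$ is row stochastic and $P_k'\ge\beta W_k/2$ entrywise.

In particular, $x_{k+1,i}$ is a convex combination of the $x_{k,j}$ and of $x_{k,i}-2\gamma_kg_{k,i}$, the last with weight $D_{k,i}/2$. If the losses are $\mu$-strongly convex and $\gamma_0\le1/(2L)$, then

$$\|x_{k,i}-2\gamma_kg_{k,i}\|\le(1-2\gamma_k\mu)\|x_{k,i}\|+2\gamma_k(\|\nabla F_i(0)\|+s).$$

Every sufficiently large ball about the origin is then invariant, whatever the rankings. This justifies the remark after Assumption 3.

The following lemma is used in all remaining proofs. Put $\delta_k=\max_{i,j}\|x_{k,i}-x_{k,j}\|$ and $\Gamma=\sum_k\gamma_k^2$. For a finite run, set $\gamma_k=0$ when $k\ge K$.

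**Lemma 7.** *Under Assumption 3, with $\Gamma<\infty$, the following hold for every schedule.*

*(i) $\sum_k\mathbb E\delta_k^2\le C\Gamma$. For a constant learning rate, $\mathbb E\delta_k^2\le C\gamma^2$.*

*(ii) For any $K$, define $\hat\pi_K=\mathbf 1/m$, $\hat\pi_k^\top=\hat\pi_{k+1}^\top P_k'$ and $\hat x_k=X_k^\top\hat\pi_k$. Then $\|\hat x_k-\bar x_k\|\le\delta_k$ and*

$$\hat x_{k+1}=\hat x_k-\gamma_k\sum_i\hat\pi_{k+1,i}D_{k,i}\,g_{k,i}.\tag{5}$$

*(iii) Let $z_k^\sigma=X_k^\top\pi_k^\sigma$. For $\sigma=\sigma_k$,*

$$z_{k+1}^\sigma=z_k^\sigma-\gamma_k\sum_i\pi^\sigma_{k+1,i}\,\mathbb E[D_{k,i}]\,\nabla F_i(\bar x_k)+\mu_k+\varrho_k,\tag{6}$$

*where $\mathbb E[\mu_k\mid\mathcal F_k]=0$, $\|\mu_k\|\le C(\delta_k+\gamma_k)$ and $\|\varrho_k\|\le C\gamma_k\delta_k$.*

*(iv) There are random variables $\mathcal E_k\ge\delta_k$, decreasing to zero almost surely, with $\mathbb E\mathcal E_0\le C(\sqrt\Gamma+\Gamma)$. Whenever $\sigma_j=\sigma$ for $k\le j<l$, they satisfy*

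$$\Big\|\bar x_l-\bar x_k+\sum_{j=k}^{l-1}\gamma_j\theta_\sigma\nabla\Phi_\sigma(\bar x_j)\Big\|\le\mathcal E_k.$$

*Proof.* (i) Divide time into blocks of a fixed length $\ell$ divisible by $n$. Call a block *good* if the product of its matrices $W_k$ is entrywise positive. The union graph is connected and all diagonals are positive. So for suitable $\ell$, blocks are good independently with a fixed positive probability.

Over a good block, the product of the $P_k'$ has all entries at least some $c_0>0$. It therefore contracts diameters by a factor $1-c_0$, and no stochastic matrix expands them. If $N(j,k)$ counts the good blocks strictly between $j$ and $k$, then

$$\delta_k\le C\sum_{j<k}\gamma_j(1-c_0)^{N(j,k)}.$$

Minkowski's inequality gives $(\mathbb E\delta_k^2)^{1/2}\le C\sum_{j<k}\rho^{k-j}\gamma_j$ for some $\rho<1$. Both claims follow.

(ii) Multiply the update by $\hat\pi_{k+1}^\top$. The $\hat\pi_k$ form an absolute probability sequence (cf. [16]). They depend on the future, and we use (5) only pathwise.

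(iii) Multiply (1) by $(\pi_{k+1}^\sigma)^\top$ and take

$$\mu_k=X_k^\top(P_k^\sigma-\mathbb EP_k^\sigma)^\top\pi^\sigma_{k+1}-\gamma_k\sum_i\pi^\sigma_{k+1,i}\big(D_{k,i}g_{k,i}-\mathbb E[D_{k,i}]\nabla F_i(x_{k,i})\big),$$

where the expectations are taken with $\sigma$ fixed. This is centered because $\sigma_k$ is $\mathcal F_k$-measurable. Its bound follows from $(P_k^\sigma-\mathbb EP_k^\sigma)\mathbf 1=0$. The corrective forces and the replacement of $x_{k,i}$ by $\bar x_k$ contribute $\varrho_k$.

(iv) Sum (6), and replace the periodic coefficients by their averages. Over a full period starting at $j$, this costs at most $C[\gamma_j-\gamma_{j+n}+\gamma_j(\delta_j+\gamma_j)]$. An incomplete period costs $C\gamma_k$. We may therefore take

$$\mathcal E_k=C\Big[\sup_{l>j\ge k}\Big\|\sum_{t=j}^{l-1}\mu_t\Big\|+\sup_{j\ge k}\delta_j+\gamma_k+\sum_{j\ge k}\gamma_j(\delta_j+\gamma_j)\Big].$$

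The stated properties follow from (i), Doob's inequality and the martingale convergence theorem. ∎

*Proof of Theorem 4.* At a refresh time $k$, each score differs from $F_i(\bar x_k)$ by at most $L_0\delta_k$. The last claim of Theorem 1 gives

$$0\le\Phi_{\sigma_k}(\bar x_k)-\Phi(\bar x_k)\le2L_0\delta_k.\tag{7}$$

With Lemma 7(i), this proves the second bound.

Fix a refresh time $k$, and write $\sigma=\sigma_k$ and $z_j=z_j^\sigma$. For $k\le j<k+H$, the drift in (6) is $-\gamma\theta_\sigma\nabla\Phi_\sigma(z_j)$ up to $O(\gamma\delta_j)$. Smoothness and Lemma 7(i) give

$$\mathbb E\Phi_\sigma(z_{j+1})\le\mathbb E\Phi_\sigma(z_j)-\gamma D_{\min}\mathbb E\|\nabla\Phi_\sigma(z_j)\|^2+C\gamma^2.$$

Let $U_k=\sum_{j=k}^{k+H-1}\mathbb E\|\nabla\Phi_\sigma(z_j)\|^2$. Sum the last inequality, using (7) at time $k$ and $\Phi\le\Phi_\sigma$ at time $k+H$. Since $\|z_j-\bar x_j\|\le\delta_j$ and $\gamma H\le1$,

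$$\gamma D_{\min}U_k\le\mathbb E\Phi(\bar x_k)-\mathbb E\Phi(\bar x_{k+H})+C\gamma.\tag{8}$$

By (6), Cauchy–Schwarz and the orthogonality of the $\mu_j$, we have $\mathbb E\|z_j-\bar x_k\|^2\le C(\gamma^2HU_k+\gamma)$ throughout the period. Smoothness and averaging over $j$ then give

$$\mathbb E\|\nabla\Phi_\sigma(\bar x_k)\|^2\le C(U_k/H+\gamma).$$

Average over the $K/H$ refresh times, telescope (8), and use $\gamma\le1/H$. ∎

## C Proof for Theorem 5

**Step 1: building a relay.** Since the schedule is not coherent, there are rankings $\sigma^+=(S,u,v,\dots)$ and $\sigma^-=(S,v,u,\dots)$ whose weights $a^\pm$ differ at some $w\notin\{u,v\}$.

The vectors $a^+$, $a^-$ and $e_v-e_u$ are linearly independent. Indeed, in a vanishing combination, summing coordinates shows that the coefficients of $a^\pm$ are opposite, and coordinate $w$ shows that they are zero. We can thus choose $\alpha,\tilde\alpha\in\mathbb R^m$ with

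$$a^\pm\cdot\alpha=\pm1,\quad\alpha_v=\alpha_u,\qquad a^\pm\cdot\tilde\alpha=0,\quad\tilde\alpha_v-\tilde\alpha_u=1.$$

Given a positive diagonal matrix $\Lambda$, a vector $b$ and a smooth function $\psi$, set

$$F_i(x)=\tfrac12x^\top\Lambda x+\alpha_i\,b\cdot x+\tilde\alpha_i\psi(x)+c_i.\tag{9}$$

Take $c_u=c_v=0$. Space the other constants so widely that the ranking is $\sigma^+$ or $\sigma^-$ whenever the scores are computed in a prescribed ball. Then $F_v-F_u=\psi$ and $\nabla\Phi_{\sigma^\pm}=\Lambda x\pm b$. The frozen dynamics form the relay system

$$\dot x=-\theta_{\sigma^\pm}(\Lambda x\pm b)\quad\text{on }\{\pm\psi>0\}.\tag{10}$$

For this theorem take

$$\Lambda=\operatorname{diag}(1,2,3),\qquad b=M(1,2,3),\qquad\psi(x)=3x_1-3x_2+x_3,$$

with $M$ chosen in Step 3. Note that $\psi(b)=0$. The prescribed ball is a large invariant ball from Appendix B, which does not depend on the $c_i$.

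**Step 2: a stable orbit.** The speeds $\theta_{\sigma^\pm}$ do not change the trajectories of (10), and $M$ only scales them. In this step we set all three equal to one.

On $\{\psi<0\}$ we have $x_j(t)=1-(1-x_j(0))\xi^j$ with $\xi=e^{-t}$. Thus $\psi(x(t))$ is a cubic $\Psi(\xi)$ with constant term one, and $\Psi$ determines $x(0)$. Consider starting points on the plane $\psi=0$ with

$$\Psi(\xi)=(1-\xi)(1-\xi/q)(1-pq\xi),\qquad0<q<1,\quad0<pq<1.$$

The pair $(q,p)$ is a smooth coordinate system on an open part of the plane. The cubic is negative on $(q,1)$ and has simple roots at both ends. So the trajectory leaves the plane transversally and first returns, again transversally, at $\xi=q$.

Reflect the return point through the origin. Its cubic is $2(1-\xi)^3-\Psi(q\xi)$. Comparing coefficients gives the reflected return map $(q,p)\mapsto(\tilde q,\tilde p)$:

$$\tilde p=2-pq^3,\qquad1/\tilde q+\tilde p\tilde q=4-q-pq^2.$$

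It has the fixed point $q=(3-\sqrt5)/2$, $p=1+2/\sqrt5$, at which $pq<0.73$. Differentiating there gives

$$d\tilde p=-3pq^2\,dq-q^3\,dp,\qquad(q^{-2}-p)\,d\tilde q=(1+2pq-3pq^3)\,dq+(q^2-q^4)\,dp.$$

The entries of the Jacobian are bounded in absolute value by those of $\begin{pmatrix}0.44&0.03\\0.84&0.06\end{pmatrix}$. Both row sums are below one, so the map is a local contraction.

By symmetry, the full return map is the square of this map. Hence (10) has an exponentially stable periodic orbit $\mathcal O$ that crosses the plane twice. Since $\psi(b)=0$, transversality means that $\psi(\Lambda x)\ne0$ at both crossings.

**Step 3: the workers cannot stall at a crossing.** Near the plane the ranking may change at every step, so Lemma 7(iv) gives no control there. We use (5) instead.

If $\|g-\nabla F_i(x)\|\le s$, then $\psi(b)=0$ and $\|\nabla\psi\|^2=19$ give

$$|\psi(g)-\psi(\Lambda x)|\le19\max_i|\tilde\alpha_i|+\sqrt{19}\,s.$$

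At the crossings, $|\psi(\Lambda x)|$ is a positive multiple of $M$. Choose $M$ so large that, in a neighborhood of each crossing, every such $\psi(g)$ has the sign of $\psi(\Lambda x)$ and absolute value at least one. While the workers are in this neighborhood, (5) moves $\psi(\hat x_k)$ in the crossing direction by at least $D_{\min}\gamma_k$ per step. This holds for all rankings and all noise values.

**Step 4: tracking the orbit.** We follow the pseudotrajectory method [12]. Let $\varphi_t$ be the flow of (10) near $\mathcal O$, and let $t_k=\sum_{j<k}\gamma_j$. By exponential stability there are $r_0,C_1>0$ and a time $T$, longer than the period, with the following property. If $\operatorname{dist}(x,\mathcal O)=r\le r_0$, then $\operatorname{dist}(\varphi_tx,\mathcal O)$ is at most $C_1r$ for all $t\ge0$ and at most $r/2$ for $t\ge T$. Decrease $r_0$ so that these trajectories meet the plane only inside the neighborhoods of Step 3.

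*Claim.* For every $\varepsilon'>0$ there is $c'>0$ such that the following holds. If $\operatorname{dist}(\bar x_k,\mathcal O)\le r_0$ and $\mathcal E_{k'}+H\gamma_{k'}\le c'$, where $k'=\max(k-H,0)$, then

$$\|\bar x_l-\varphi_{t_l-t_k}(\bar x_k)\|\le\varepsilon'\qquad\text{for all }l\ge k\text{ with }t_l-t_k\le T+1.$$

Suppose not, and take violating pieces of sample paths with $c'\to0$. By (5) and the Arzelà–Ascoli theorem, a subsequence of their interpolations converges uniformly to a Lipschitz path $x(t)$. The scores in use differ from $F_i(\bar x_l)$ by $O(c')$. So on a compact interval where $\pm\psi(x(t))>0$, the ranking is eventually $\sigma^\pm$, and Lemma 7(iv) shows that $x(t)$ solves (10). By Step 3, $\psi(x(t))$ is strictly monotone in the crossing direction near each crossing. Hence $x(t)=\varphi_t(x(0))$, a contradiction. This proves the claim.

Now take $r=\min\{r_0,\varepsilon/(C_1+1)\}$ and $\varepsilon'=r/2$, and assume $c'\le r/2$. For small $c\le r$, Markov's inequality gives $\mathcal E_0+H\gamma_0\le c'$ with probability at least $1-\varepsilon$. On this event, apply the claim to successive windows of length between $T$ and $T+1$. The last window may be shorter if $\sum\gamma_k<\infty$. By induction, each window starts within $r$ of $\mathcal O$, and all workers stay within $(C_1+1)r\le\varepsilon$ of it.

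If $\sum\gamma_k=\infty$, there are infinitely many windows, and their tracking errors tend to zero because $\mathcal E_k+H\gamma_k\to0$. The upper limit $\Delta$ of the distances to $\mathcal O$ at the ends of the windows satisfies $\Delta\le\Delta/2$, so $\Delta=0$. Each window covers a full period and $\delta_k\to0$. The limit set of every worker is therefore $\mathcal O$. ∎

## D Proof for Theorem 6

**Coordinates.** Let $\Lambda$ be diagonal with $r+1$ distinct entries in $[1,1+\varepsilon/2]$, and let $b_0=(1,\dots,1)^\top$. By the Vandermonde determinant, the vectors $(-\Lambda)^jb_0$, $0\le j\le r$, form a basis. Let $Y_0$ be the linear form that vanishes on the first $r$ of them and equals one on the last. Put $Y_j=Y_0\circ(-\Lambda)^j$.

The map $Y=(Y_0,\dots,Y_r)$ is invertible, since its matrix in this basis is anti-triangular with unit anti-diagonal. Define $h=Y_r-f(Y_0,\dots,Y_{r-1})$. Then

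$$Y_j(b_0)=0,\quad Y_j(-\Lambda x)=Y_{j+1}(x)\quad(j<r),\qquad h(x+tb_0)=h(x)+t.\tag{11}$$

Let $\mathcal U$ be a closed ball whose interior contains the compact set $\{h=0,\ \|(Y_0,\dots,Y_{r-1})\|\le R\}$. Let $\chi$ be smooth, compactly supported and equal to one near $\mathcal U$.

**Losses.** In case (a), use (9) with $\psi=\eta\chi h^3$ and $b=Mb_0$, where $M>\sup_{\mathcal U}|\nabla h\cdot\Lambda x|$. The prescribed ball is $\mathcal U$.

In case (b), choose an edge $uv$ of the union graph and set

$$F_u=F_v=\eta\chi h^2,\qquad F_i=\tfrac12x^\top\Lambda x+c_i\quad(i\ne u,v).$$

Choose the $c_i$ so that on $\mathcal U$ the ranking is $\sigma^+=(u,v,\dots)$ or $\sigma^-=(v,u,\dots)$, with the remaining order fixed. Worker $u$ has gradient noise $\pm Mb_0$, with independent fair signs and $M$ chosen below. The other gradients are exact.

In both cases, a sufficiently small $\eta>0$ gives the stated condition numbers.

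Let $K=\lfloor T/\gamma\rfloor$. The gradients grow at most linearly, so the iterates up to time $K$ are bounded uniformly in $\gamma$. Lemma 7 therefore applies, with $\Gamma\le\gamma T$. Let $k^*$ be the first time a worker leaves $\mathcal U$, capped at $K$. Below, $o(1)$ denotes errors that tend to zero in probability, uniformly over indices up to $k^*$.

**Step 1: $h(\bar x_k)=o(1)$.** Both $\delta_k$ and the increments of $\bar x_k$ are $o(1)$, and $h(x_0)=0$. Fix $\varepsilon'>0$. If $h(\bar x_l)>2\varepsilon'$, then there is $k<l$ with $h(\bar x_k)\le\varepsilon'+o(1)$ and $h(\bar x_j)\ge\varepsilon'$ for $k\le j\le l$. It suffices to show that $h(\bar x_l)\le h(\bar x_k)+o(1)$ on every such interval. Negative excursions are treated symmetrically.

*Case (a).* On the interval, $(F_v-F_u)(\bar x_j)\ge\eta\varepsilon'^3$. The scores differ from $F_i(\bar x_j)$ by $O(\mathcal E_0+\gamma H)=o(1)$, so $\sigma_j=\sigma^+$. Lemma 7(iv), Taylor's formula and (11) give

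$$h(\bar x_l)-h(\bar x_k)=-\gamma\theta_{\sigma^+}\sum_{j=k}^{l-1}\big(\nabla h(\bar x_j)\cdot\Lambda\bar x_j+M\big)+o(1)\le o(1).$$

*Case (b).* Put $\mathbf h_j=(h(x_{j,i}))_i$, $\Delta_j=h(x_{j,u})-h(x_{j,v})$ and $Z_j=\{i:u,v\in N_j[i]\}$. Consider the $\mathcal F_j$-measurable event that all workers are in $\mathcal U$ and all entries of $\mathbf h_j$ are positive. On this event, whichever of $u,v$ has the smaller value of $h$ is ranked first. Hence, for both signs,

$$P_j^{\sigma_j}\mathbf h_j=P_j^{\sigma^\pm}\mathbf h_j-\omega\max(\pm\Delta_j,0)\,\mathbf 1_{Z_j}.$$

Taylor's formula also gives

$$h(x_{j+1,i})=(P_j^{\sigma_j}\mathbf h_j)_i-\gamma D_{j,i}\nabla h(x_{j,i})\cdot g_{j,i}+O(\delta_j^2+\gamma^2).$$

Let $V_j=(\pi_j^{\sigma^+}+\pi_j^{\sigma^-})\cdot\mathbf h_j$, so that $V_j=2h(\bar x_j)+o(1)$. Choose a phase $j_0$ at which the edge $uv$ has positive probability. On the event above,

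$$\mathbb E[V_{j+1}\mid\mathcal F_j]-V_j\le-\kappa_0|\Delta_j|\,\mathbf 1_{\{j\equiv j_0\bmod n\}}+2C_0\gamma+C(\delta_j^2+\gamma^2).\tag{12}$$

Here $\kappa_0>0$ and $C_0=\max_i\sup_{\mathcal U}|\nabla h\cdot\nabla F_i|$ do not depend on $M$.

By (11), flipping the noise sign at step $j-1$ changes $\Delta_j$ by exactly $2\gamma D_{j-1,u}M$. Therefore

$$\mathbb E\big[|\Delta_j|\ \big|\ \mathcal F_{j-1}\big]\ge\gamma D_{\min}M.\tag{13}$$

Choose $M\ge2nC_0/(\kappa_0D_{\min})$. Over each period, the negative term in (12) then outweighs the terms $2C_0\gamma$ in conditional mean.

The variables $V_{j+1}-\mathbb E[V_{j+1}\mid\mathcal F_j]$ and $\big(|\Delta_j|-\mathbb E[|\Delta_j|\mid\mathcal F_{j-1}]\big)\mathbf 1_{\{j\equiv j_0\}}$ are martingale differences with second moments $O(\gamma^2)$. By Doob's inequality, all their partial sums up to $K$ are $o(1)$. Also, $\sum_{j\le K}(\delta_j^2+\gamma^2)=o(1)$. Summing (12) over the interval and using (13) gives $V_l\le V_k+o(1)$, as required.

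**Step 2: motion on the surface $h=0$.** Apply $Y_j$, for $j<r$, to the pathwise identity (5). By (11), all terms parallel to $b_0$ vanish, including the noise. By Step 1, the gradients of $h^2$ and $h^3$ are $o(1)$. Thus

$$Y_j(\hat x_{k+1})=Y_j(\hat x_k)+\gamma\vartheta_kY_{j+1}(\hat x_k)+\gamma\,o(1),\qquad\vartheta_k=\sum_i\hat\pi_{k+1,i}D_{k,i}\in[0,1].$$

The sum runs over all workers in case (a), and over $i\ne u,v$ in case (b). Step 1 also gives $Y_r=f(Y_0,\dots,Y_{r-1})+o(1)$ at $\hat x_k$.

This is Euler's scheme for the prescribed equation, with steps $\gamma\vartheta_k$ and total perturbation $o(1)$. Put $t_k=\gamma\sum_{j<k}\vartheta_j\le\gamma k$. Gronwall's inequality gives $Y\hat x_k=\mathbf y(t_k)+o(1)$ for $k\le k^*$, and the same holds for every worker. The curve $Y^{-1}\mathbf y$ lies in the interior of $\mathcal U$, so $k^*=K$ with probability tending to one.

Finally, if $k+1$ starts a good block that ends by time $K$, then $\hat\pi_{k+1}\ge c_0$ entrywise. Since $m\ge3$, this gives $\vartheta_k\ge c_0D_{\min}$ in both cases. The law of large numbers for good blocks yields $t_k\ge c\gamma k-o(1)$, with $c>0$ independent of $T$. ∎
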